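# Ex-ante Decoys: A Constant Approximation for Strategyproof Egalitarian Two-Facility Location in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ strategic agents who report locations in $\mathbb R^d$ to a mechanism that opens two facilities, anywhere in the space and without payments. Each agent uses the nearer facility, and the goal is to minimize the *egalitarian* (maximum) cost.

Constant approximation ratios are known for one facility, and for two facilities on the line. For two facilities in the plane, the best guarantee we know of grows linearly with $n$. This is so both *ex-post* (expected maximum cost) and *ex-ante* (maximum expected cost). We remove the dependence on $n$:

1. **Euclidean space.** We give a strategyproof-in-expectation mechanism whose ratio is $O(d^{17})$ for both objectives and any number of agents. In the plane this is an absolute constant, though a very large one.
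2. **Every finite-dimensional norm.** For each norm on $\mathbb R^d$, the same construction has a ratio that depends only on the norm.

The main tool is a *decoy*: a fixed lottery over locations that every sufficiently remote agent prefers, in expectation, to the current position of the second facility. Decoys let a single agent pull a facility away from an arbitrarily large crowd without rewarding exaggeration.

## 1 Introduction

In strategic facility location, agents report where they are and a planner, who cannot charge them, decides where to build. Since Procaccia and Tennenholtz [PT13], it has been the standard setting for measuring how much efficiency truthfulness costs.

For one facility, the egalitarian ratio lies between $1$ and $2$, because a dictator achieves $2$. Barak and Talgam-Cohen [BT26] introduced the ex-ante objective for this problem. They showed that a random corner of the bounding box beats the dictator ex-ante in the plane, and that the best ratio tends to $2$ as the dimension grows.

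For two facilities, even the order of magnitude has been unknown. On the line, opening the two extreme reports is strategyproof and gives ratio $2$ [PT13]. The plane has no such pair of extremes. The natural substitute opens one facility at agent 1 and the other at the report farthest from her [Gon85], but a runner-up can then win the facility by exaggerating slightly.

The *Proportional* mechanism of Lu, Sun, Wang and Zhu [LSWZ10] repairs the incentives. It opens a facility at a random agent and picks a second agent with probability proportional to her distance from the first. This is a $4$-approximation for the sum of costs, and hence a $4n$-approximation for the maximum. The linear loss does occur.

**Example 1.** Place $m$ agents at $(0,0)$, $m$ agents at $(0,1)$ and one agent at $(R,0)$. For large $R$, the optimal maximum cost is $1/2$. The Proportional mechanism leaves the remote agent without a facility with probability about $m/R$, so her expected cost is about $m$.

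An egalitarian mechanism must therefore let one agent outweigh any number of others, and must do so without rewarding a lie.

**Question 1.** Beyond the line, can a strategyproof mechanism locate two facilities with an egalitarian ratio independent of the number of agents, at least ex-ante?

### 1.1 Our results

The answer is yes in every fixed dimension, even ex-post.

**Theorem 1.** For every norm on $\mathbb R^d$ there are a constant $\alpha$ and a two-facility mechanism, defined for every number of agents, that is strategyproof in expectation and is an $\alpha$-approximation for both the ex-post and the ex-ante egalitarian cost. For the Euclidean norm, $\alpha=O(d^{17})$.

| Space | Facilities | Ex-post and ex-ante upper bound |
|---|---|---|
| Any metric space | $1$ | $2$ (dictator) |
| $\mathbb R$ | $2$ | $5/3$ [PT13] |
| Any metric space | $2$ | $4n$ (from [LSWZ10]) |
| Euclidean $\mathbb R^d$ | $2$ | $O(d^{17})$ (Theorem 1) |
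| $\mathbb R^d$, any norm | $2$ | depends only on the norm (Theorem 1) |

*Table 1: Egalitarian guarantees of strategyproof-in-expectation mechanisms.*

The model is the standard one. Strategyproofness is exact, no extra facility is opened, and agents choose freely which facility to use. As in [BT26], a facility may lie outside the convex hull of the reports. Our constants are very large, and we have not optimized them.

### 1.2 Further related work

**Egalitarian facility location.** Hastings and Ivkov [HI26] and Nguyen, Perotin and Simon [NPS26] also prove single-facility lower bounds that approach $2$ in high dimension. On the line, the EqualCost mechanism of Fotakis and Tzamos [FT16] achieves ratio $2$ for any number of facilities. It equalizes expected costs across an interval, which is a one-dimensional device.

**More than one facility.** For the sum of costs, Ma and Peng [MP26] improve the two-facility ratio to $11/3$ in Euclidean spaces, and Jia [Jia26] improves it further on the line. These mechanisms also lose a factor $\Omega(n)$ in maximum cost on instances like Example 1. On a star, no deterministic strategyproof two-facility mechanism has a bounded ratio [FT14].

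**Ideas we build on.** The decoy was suggested by the corner lotteries of [BT26], which serve agents in all directions well in expectation although a given realization may not. Three ingredients come from [LSWZ10]: anchoring one facility at an agent, letting an agent's chances grow linearly with her distance, and overshooting a report to deter exaggeration. Offsetting an agent's influence by probability placed on her own report is the idea behind the centroid mechanism [FW13, TYZ20]. Votes between two alternatives are a basic building block in [Gib77], and moving through increasing scales follows the doubling algorithm of [CCFM04].

### 1.3 Paper organization

Section 2 fixes notation and Section 3 outlines the argument. Section 4 defines the mechanism. Sections 5 and 6 prove its approximation ratio and its strategyproofness, which together give Theorem 1. Section 7 lists open problems. Two technical lemmas are proved in the appendices.

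## 2 Preliminaries

**The problem.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$. A mechanism $M$ maps each profile $P=(p_1,\dots,p_n)$ to a random pair $M(P)$ of points, which may coincide. An agent at $x$ has cost $\operatorname{dist}(x,M(P))$. Let $\mathrm{OPT}(P)$ be the smallest maximum cost attainable by a pair of points.

**Definition 1 (Strategyproofness).** $M$ is *strategyproof in expectation* if for all $P$, $i$ and $z\in\mathbb R^d$,
$$\mathbb E\operatorname{dist}(p_i,M(P))\le \mathbb E\operatorname{dist}(p_i,M(P_{-i},z)).$$

**Definition 2 (Egalitarian costs).** The *ex-post* cost is $\mathbb E\max_i\operatorname{dist}(p_i,M(P))$, and the *ex-ante* cost is $\max_i\mathbb E\operatorname{dist}(p_i,M(P))$. For either cost, $M$ is an *$\alpha$-approximation* if that cost is at most $\alpha\cdot\mathrm{OPT}(P)$ for all $P$.

The ex-ante cost is at most the ex-post cost, so we bound only the latter. Comparing with the best lottery instead of the best pair loses at most a factor $3$. Indeed, farthest-point traversal finds three reports at pairwise distance at least $\mathrm{OPT}$, and two of them share a facility in every outcome.

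**Other notation.** We always open one facility at agent 1's report and take that point as the origin. The *gain* of an agent at $x$ from a second facility at $w$, and her remaining cost, are
$$u(x,w):=(\|x\|-\|x-w\|)_+,\qquad \delta(x,w):=\|x\|-u(x,w)=\min\{\|x\|,\|x-w\|\}.$$
Choosing $w=0$ wastes the second facility. By the triangle inequality, $u$ is $1$-Lipschitz in $w$ and $2$-Lipschitz in $x$, and
$$u(x,w)\le\min\{\|x\|,\|w\|\},\qquad u(x,w)\le(2\|x\|-\|w\|)_+. \tag{1}$$
For $z\ne0$ we write $\hat z:=z/\|z\|$.

## 3 Technical overview

**Moving the facility via decoys.** Suppose the second facility is tentatively at $w$, and some agent is far from both $0$ and $w$. She must be able to displace it. However, she may gain up to $\|w\|$ from it, so she needs compensation, and compensation tailored to her report can attract false reports from others. We offer everyone the same compensation: a lottery over fixed directions at a radius $s\gg\|w\|$. In finite dimension, this is worth a constant fraction of $s$ to every sufficiently remote agent. The location $w$ is dropped exactly when some agent prefers the lottery.

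**Serving the remote cluster via leaders.** The decoy must then give way to an actual report. We hand this decision to the first agent who could gain anything from a location of norm at least $s$, and call her the *leader*. Earlier agents are indifferent to what she does. She keeps the decoy unless she is so remote that she would have displaced $w$ herself. Hence any other agent whose vote is decisive receives exactly the lottery she voted for.

**Protecting the leader's choice.** The leader also cares whether her own choice is displaced later. We draw the next radius from a heavy-tailed law, under which a location $w$ survives an agent at a large distance $R$ with probability of order $\|w\|/R$. This is small enough for a constant ratio. It also grows slowly enough in $\|w\|$ that exaggeration does not pay.

**Two remaining deviations.** First, a leader who is nearly indifferent between the decoy and her own location could choose whichever is more likely to survive. We prevent this by correlating her switching point with the next radius. Second, a leader could understate her distance and rely on a later agent at her true location as a second chance. We prevent this with a small probability of overshooting, which makes leadership less valuable at larger radii.

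## 4 The Decoy mechanism

**Decoy lotteries.** For a finite set $W$ of unit vectors and $s\ge0$, let
$$v_s(x):=\frac1{|W|}\sum_{e\in W}u(x,se).$$
By (1), $v_s(x)\le s$, and $v_s(x)=0$ when $\|x\|\le s/2$. The next lemma is our only use of finite dimension. It is proved in Appendix A.

**Lemma 2 (Decoys).** For every norm on $\mathbb R^d$ there are $W$ and $K\ge2$ such that, for all $x$ and all $s>0$:

1. If $\|x\|\ge Ks$, then $v_s(x)>s/K$.
2. If $v_s(x)\le s/K$, then $v_{s+\sigma}(x)\le(v_s(x)-\sigma/K)_+$ for all $\sigma\ge0$.

For the Euclidean norm, one may take $W=\{\pm e_1,\dots,\pm e_d\}$ and $K=9d^{3/2}$.

Fix such $W$ and $K$, and set
$$b=24K^2,\quad \eta=\frac1{200b},\quad \bar\eta=\frac{7\eta}4,\quad q=\frac{\eta}{2K^2}=\frac{12\eta}{b},\quad \varepsilon=\frac q{640},\quad C=\frac K{\eta\varepsilon}.$$

**The mechanism.** The Decoy mechanism opens facilities at the origin and at $M_0(P)$, where $M_t$ is the following procedure. One pass through its steps is a *round at level $t$*. Every round uses fresh randomness.

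> **Algorithm 1: $M_t(P)$, for $t\ge0$**
>
> 1. The *leader* is the lowest-index agent with $\|p_i\|>t/2$. Let $z$ be her report. If there is no leader, return $0$ when $t=0$, and set $z=0$ when $t>0$.
> 2. Draw $h$ uniformly from $(0,1]$, and then $g$ uniformly from $[h,2h]$.
> 3. If $\|z\|>Kt$ and $q\|z\|>\eta(1+g)v_t(z)$, the leader *claims*. Independently of $(h,g)$, draw a *floor* $f$. It is $0$ with probability $q$, and otherwise it is $bt/\sqrt U$ with $U$ uniform on $(0,1]$. Set $w=\max\{f,\|z\|\}\,\hat z$ if $f<2\|z\|$, and $w=0$ otherwise.
> 4. Otherwise the leader *passes*. With probability $\eta(1+g)$, draw $w$ uniformly from $tW$. With the remaining probability, set $w=0$.
> 5. The *size* of the tentative location $w$ is $r=\max\{bt,\|z\|,\|w\|\}$. The next level is $s=Cr(2/h-1)$.
> 6. A report $x$ *challenges* if $\bar\eta\,v_s(x)>u(x,w)$. If some report challenges, return $M_s(P)$. Otherwise return $w$.

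Claims, passes and challenges are computed from the reports. The agents take no further actions.

Write $\rho_t(z):=\max\{bt,\|z\|\}$. Then
$$\rho_t(z)\le r\le2\rho_t(z),\qquad Cr\le s\le 2Cr/h. \tag{2}$$

**Lemma 3 (Basic properties).**

1. The leader always passes if $\|z\|\le2Kt$, and always claims if $\|z\|>bt/4$.
2. A report of norm at most $s/2$ never challenges. This includes $z$ and all reports of norm at most $t/2$. A report of norm at least $Ks$ always challenges.
3. $M_t$ stops within $n$ rounds. All its tentative locations give zero gain to every $x$ with $\|x\|\le t/2$.
4. If $t>0$ and all reports have norm at most $Kt$, then $\mathbb E\,u(x,M_t(P))=\bar\eta\,v_t(x)$ for every $x$.

*Proof.* For item 1, if $\|z\|\le Kt$ the leader passes by definition. If $Kt<\|z\|\le2Kt$, then $q\|z\|\le\eta t/K<\eta v_t(z)$ by Lemma 2. If $\|z\|>bt/4$, then $\|z\|>Kt$ and $q\|z\|>3\eta t\ge\eta(1+g)v_t(z)$.

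For item 2, $v_s(x)=0$ when $\|x\|\le s/2$. When $\|x\|\ge Ks$, we have $\bar\eta v_s(x)>\eta Cr/K\ge\|w\|\ge u(x,w)$.

For item 3, a challenger has norm above $s/2\ge\max\{t/2,\|z\|\}$. So the next round has a leader, and her index is larger. Levels increase, so every tentative location is $0$ or has norm at least $t$. Now apply (1).

For item 4, the leader passes, and nobody challenges because $s\ge Cbt\ge2Kt$. Finally, $\mathbb E[\eta(1+g)]=\bar\eta$. ∎

## 5 The egalitarian approximation of the Decoy mechanism

**Theorem 4.** The ex-post cost of the Decoy mechanism is at most $(2+128b^2C)\,\mathrm{OPT}$. This ratio is $O(K^{11})$, which is $O(d^{17})$ for the Euclidean norm.

**Proof idea.** The only difficult profiles consist of two tight clusters that are far apart. Each round led from the origin's cluster causes a failure with probability at most proportional to its size, and these sizes grow geometrically.

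*Proof.* Let $\Delta=2\,\mathrm{OPT}$ and $R=\max_i\|p_i\|$. No cost ever exceeds $R$, so we may assume $R>4\Delta$.

An optimal solution splits the agents into two groups of diameter at most $\Delta$. The *near* group contains agent 1, and its reports have norm at most $\Delta$. The reports of the *far* group have norms in $[3R/4,R]$. Call a round near or far according to its leader. A run *succeeds* if it returns the report of a far agent, in which case every cost is at most $\Delta$.

A far round is never challenged, since $s/2\ge R$. If the first round is far, then $f=0$ and the run succeeds. So a run can fail only if some near round, with next level $s$, satisfies one of the following:

- (a) $2bs\ge R$.
- (b) $2bs<R$, the next round is far, and it does not return its leader's report.

Here we used that a run ending in a near round has $R<Ks$ by Lemma 3(2), which implies (a).

Suppose $2bs<R$ and the next leader is far. Her report $z'$ satisfies $\|z'\|\ge3R/4>bs$, so she claims. Her report is returned unless $f>\|z'\|$, which has probability at most $(bs/\|z'\|)^2\le(2bs/R)^2$. Thus, given $s$, the probability of (a) or (b) is at most $\min\{1,(2bs/R)^2\}$.

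The value $\rho=\rho_t(z)$ of a near round is determined before the round starts, and $s\le4C\rho/h$ by (2). Given the history, the probability that this round satisfies (a) or (b) is therefore at most
$$\int_0^1\min\Big\{1,\Big(\frac{8bC\rho}{Rh}\Big)^2\Big\}\,dh\le\frac{16bC\rho}R.$$

In a near round $t/2<\|z\|\le\Delta$, so $\rho\le2b\Delta$. By (2), $\rho$ at least doubles from one round to the next. The values $\rho$ of all near rounds thus sum to at most $4b\Delta$ in every run. Hence the failure probability is at most $64b^2C\Delta/R$, and the expected maximum cost is at most $\Delta+64b^2C\Delta$.

Finally, $b=O(K^2)$ and $C=1280K^3/\eta^2=O(K^7)$. ∎

## 6 Strategyproofness of the Decoy mechanism

**Theorem 5.** The Decoy mechanism is strategyproof in expectation.

**Proof idea.** We prove that every $M_t$ is strategyproof, by downward induction on the level. For an agent who comes after the leader, this reduces to a choice between two alternatives. Most of the work concerns the leader. We first summarize all other reports by one slowly varying function. We then show that the leader gains nothing by lying within a round, and that later rounds do not change this.

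### 6.1 The survival probability

Fix a finite set $X$ of reports. A tentative location *survives* if no point of $X$ challenges.

**Lemma 6 (Survival).** There is an $\varepsilon$-Lipschitz function $\phi:\mathbb R^d\to[0,\infty)$, depending only on $X$, such that in every round a tentative location $w$ of size $r$ survives if and only if
$$h\le H(w,r):=\min\Big\{1,\frac{2r}{r+\phi(w)}\Big\}.$$

*Proof.* Let $L=K/\bar\eta$, so $L\le\varepsilon C$. Define
$$S(w)=\{s>0:\ s\ge L\|w\|\ \text{ and }\ \bar\eta v_s(x)\le u(x,w)\text{ for all }x\in X\}.$$
This set is closed in $(0,\infty)$ and contains all large $s$.

Let $s\in S(w)$ and $s'\ge s+L\|w-w'\|$. Each $x\in X$ has $v_s(x)\le\|w\|/\bar\eta\le s/K$. So Lemma 2(2) gives
$$\bar\eta v_{s'}(x)\le\big(u(x,w)-\|w-w'\|\big)_+\le u(x,w').$$
Also $s'\ge L\|w'\|$, and hence $s'\in S(w')$.

Taking $w'=w$ shows that $S(w)$ is upward closed. The general case shows that $\inf S(w)$ is $L$-Lipschitz in $w$. Put $\phi(w)=\inf S(w)/C$. In a round, $s\ge Cr\ge L\|w\|$. So $w$ survives exactly when $r(2/h-1)\ge\phi(w)$, which is the stated condition. ∎

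We need three estimates on $H$, which are proved in Appendix B. The second says that moving the facility away from one's true location costs more than the added protection is worth. The third bounds the advantage from redirecting a facility that overshoots.

**Lemma 7 (Survival estimates).**

1. If $\|w\|\le r$ and $\|w'\|\le r'$, then $H(w',r')\le2\max\{1,r'/r\}\,H(w,r)$.
2. If $0<\|y\|\le r\le2\|y\|$ and $r'\le r+\|y-w\|$, then
$$H(w,r')\,u(y,w)\le H(y,r)\|y\|-\tfrac1{10}H(y,r)^2\,\delta(y,w).$$
3. Let $\|y\|<f<2\|y\|$, $f'\ge f$ and $z\neq0$. For $w=f\hat y$ and $w'=f'\hat z$,
$$H(w',f')\,u(y,w')\le H(w,f)\,u(y,w)+4\varepsilon H(w,f)^2\,\delta(y,z).$$

### 6.2 The leader's incentives within a round

Run steps 2–5 at level $t$ with leader report $z$, where $(t,z)\ne(0,0)$. For a true location $y\ne0$, define
$$A_t(y,z):=\mathbb E\big[u(y,w)\,\mathbf 1\{w\text{ survives}\}\big],\qquad \Pi_t(y):=A_t(y,y).$$
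By (1), $\Pi_t(y)=0$ when $\|y\|\le t/2$.

**Lemma 8.** $A_t(y,z)\le\Pi_t(y)$.

The lemma follows from the next two claims.

**Claim 9.** Lemma 8 holds when $\|y\|>bt/2$.

*Proof.* Let $r=\rho_t(y)$, so that $\|y\|\le r\le2\|y\|$. Let $H=H(y,r)$ and $\delta=\delta(y,z)$. The truthful leader always claims, and the floor $f=0$ alone gives $\Pi_t(y)\ge qH\|y\|$.

Suppose first that $\|z\|\le bt/4$. Every tentative location then has size $bt\le r$, so survival requires $h\le2H$ by Lemma 7(1). A positive floor gives $w=0$. Given $(h,g)$, the expected value of $u(y,w)$ is therefore at most $\max\{q\|z\|,3\eta t\}\le qbt/4$. Thus $A_t(y,z)\le qHbt/2\le\Pi_t(y)$.

Now let $\|z\|>bt/4$, so that both reports always claim. Use the same floor for both reports, and average over $h$ for each fixed $f$.

- If $f\le\|y\|$, the truthful location is $y$, with size $r$. The deviating location $w'$ is either $0$ or has size $\max\{bt,\|w'\|\}\le r+\|y-w'\|$. By Lemma 7(2), deviating does not help. When $f=0$ we have $w'=z$, and deviating loses at least $H^2\delta/10$.
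- If $\|y\|<f<2\|y\|$, then $f\ge bt$. The truthful location is $f\hat y$, with size $f$. The deviating location is either $0$ or $f'\hat z$, with size $f'=\max\{f,\|z\|\}$. Lemma 7(1) gives $H(f\hat y,f)\le4H$. By Lemma 7(3), deviating gains at most $64\varepsilon H^2\delta$.
- If $f\ge2\|y\|$, both reports give zero gain.

Since $f=0$ has probability at least $q$,
$$A_t(y,z)-\Pi_t(y)\le(64\varepsilon-q/10)H^2\delta=0.\qquad∎$$

The remaining range contains the switch from passing to claiming. This is where the correlation between $g$ and $h$ is used.

**Claim 10.** Lemma 8 holds when $\|y\|\le bt/2$.

*Proof.* Rescale so that $t=1$, and write $v=v_1$. Locations of norm at least $b$ give $y$ no gain. So positive floors contribute nothing, and a report with $\|z\|\ge b$, which always claims, gives zero gain. Assume $\|z\|<b$. The only relevant tentative locations are then the leader's report and the points of $W$, and all of them have size $b$.

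If $\|y\|\le K$, the truthful leader always passes. When $z$ passes too, the outcomes agree. When $z$ claims, $\|z\|>2K\ge2\|y\|$ and the gain is zero. So we may assume $\|y\|>K$.

*Comparing survival probabilities.* Write $H_w=H(w,b)$, $H=H_y$ and $\delta=\delta(y,z)$. The function $1/H_w=\max\{1,(b+\phi(w))/(2b)\}$ is $\varepsilon/(2b)$-Lipschitz. Hence, for $\|w\|\le b$,
$$H/2\le H_w\le2H,\qquad |H_w-H|\le\varepsilon H^2\|w-y\|/b. \tag{3}$$
Let $\chi_w=\mathbf 1\{h\le H_w\}-\mathbf 1\{h\le H\}$. It is nonzero only on an interval of values of $h$ of length $|H_w-H|$. On that interval $g\ge h>H/2$, and the conditional density of $g$ is at most $2/H$.

*Separating the loss from the error terms.* A report $x$ claims exactly when $g<g_x$, where
$$g_x:=\frac{q\|x\|}{\eta v(x)}-1\ \text{ if }\|x\|>K,\qquad g_x:=0\ \text{ otherwise}.$$
Given $g$, and ignoring survival, truthful reporting has expected gain $\max\{q\|y\|,\eta(1+g)v(y)\}$. Reporting $z$ has expected gain $q(\|y\|-\delta)$ if $g<g_z$, and $\eta(1+g)v(y)$ otherwise. Let $\ell(g)\ge0$ be the truthful value minus the deviating value. Then
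$$\ell(g)\ge q\delta\ \text{ if }g<g_z,\qquad \ell(g)=\eta v(y)(g_y-g)\ \text{ if }g_z\le g<g_y. \tag{4}$$
Substituting $\mathbf 1\{h\le H_w\}=\mathbf 1\{h\le H\}+\chi_w$ gives
$$A_1(y,z)-\Pi_1(y)=-\Lambda+E_1+E_2,$$
where
$$\Lambda=\mathbb E\big[\ell(g)\mathbf 1\{h\le H\}\big],\qquad E_1=q\,u(y,z)\,\mathbb E\big[\mathbf 1\{g<g_z\}\chi_z\big],$$
$$E_2=\frac1{|W|}\sum_{e\in W}u(y,e)\,\mathbb E\Big[\eta(1+g)\big(\mathbf 1\{g\ge g_z\}-\mathbf 1\{g\ge g_y\}\big)\chi_e\Big].$$
If $u(y,z)>0$, then $\|y-z\|=\delta$. Also $u(y,z)\le b$, and $\|e-y\|\le b$ for $e\in W$. So (3) yields
$$E_1\le\varepsilon q\delta H,\qquad E_2\le3\varepsilon\eta v(y)H^2\min\{1,\,2|g_y-g_z|/H\}. \tag{5}$$
Moreover, $E_1=0$ if $g_z\le H/2$, and $E_2=0$ if $\max\{g_y,g_z\}\le H/2$. We show $E_1+E_2\le\Lambda$ in three cases.

*Case 1: $g_z\ge H/4$.* If $h<H/8$, then $g<g_z$. So (4) gives $\Lambda\ge q\delta H/8$.

Here $\|z\|>K$, so $v(z)>1/K$. Since $v$ is $2$-Lipschitz,
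$$\eta v(y)|g_y-g_z|=q\,\Big|\,\|y\|-\|z\|+\|z\|\frac{v(z)-v(y)}{v(z)}\Big|\le3bKq\|y-z\|\le6b^2q\delta.$$
The last step uses $\|y-z\|\le2b\delta/K$, which holds because $\|y-z\|\le2b$ and $\|y\|>K$. By (5), $E_1+E_2\le37\varepsilon b^2q\delta H$. This is at most $\Lambda$, since $\varepsilon b^2<10^{-4}$.

*Case 2: $g_z<H/4$ and $g_y\le H/2$.* Then $E_1=E_2=0$.

*Case 3: $g_z<H/4$ and $g_y>H/2$.* Then $E_1=0$. The event that $h\in[3H/16,H/4]$ and $g\in[H/4,3H/8]$ has probability at least $H/32$. On this event, (4) gives $\ell(g)\ge\eta v(y)H/8$. Hence
$$\Lambda\ge\eta v(y)H^2/256\ge3\varepsilon\eta v(y)H^2\ge E_2.\qquad∎$$

### 6.3 The leader's incentives across rounds

A leader who greatly understates her distance may also gain from later rounds. The next lemma shows that this does not pay, even if she is then allowed to lead the next round truthfully.

**Lemma 11.** For a round at level $t$ with leader report $z$, and for every $y\ne0$,
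$$A_t(y,z)+\mathbb E\big[\Pi_s(y)\,\mathbf 1\{w\text{ does not survive}\}\big]\le\Pi_t(y).$$

Let $H^*=H(y,\|y\|)$ and $\Pi^*=H^*\|y\|$. We first quantify how much less leadership is worth at a high level.

**Claim 12.** For every $s>0$, $\ \Pi_s(y)\le\big(1-\tfrac18\min\{1,(bs/\|y\|)^2\}\big)\Pi^*$.

*Proof.* Lemma 7(2), applied with $r=\|y\|$, gives
$$H(w,\|w\|)\,u(y,w)\le\Pi^*\quad\text{for all }w\ne0. \tag{6}$$

If $\|y\|\ge bs$, the leader claims, and every nonzero tentative location $w$ has size $\|w\|$. The event $f\ge2\|y\|$ gives $w=0$. Its probability is $(1-q)(bs/(2\|y\|))^2\ge\frac18(bs/\|y\|)^2$, so the bound follows from (6).

If $\|y\|\le s/2$, then $\Pi_s(y)=0$.

Finally, let $s/2<\|y\|<bs$. A positive floor gives $w\ne0$ only if $f<2bs$, which has probability at most $3/4$. Such a location has size $\|w\|$, so by (6) positive floors contribute at most $\frac34\Pi^*$.

The other nonzero outcomes are a claim with $f=0$ and a point of $sW$. Given $(h,g)$, they have total probability at most $3\eta$. They have size $bs<2b\|y\|$, so by Lemma 7(1) they survive only if $h\le4bH^*$. They contribute at most $12\eta b\,\Pi^*=0.06\,\Pi^*$. The total is below $\frac78\Pi^*$. ∎

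*Proof of Lemma 11.* Let $\kappa=\rho_t(z)/\|y\|$, so that $s\ge C\kappa\|y\|$ by (2). If $\kappa\ge2/C$, then $\Pi_s(y)=0$ and Lemma 8 applies. Assume $\kappa<2/C$.

Since $bt\le\kappa\|y\|$, a truthful leader at level $t$ claims, and $f\le\|y\|$ with probability at least $1-\kappa^2$. Together with Claim 12, this gives
$$\Pi_t(y)\ge(1-\kappa^2)\Pi^*,\qquad \Pi_s(y)\le\Big(1-\frac{C^2\kappa^2}{32}\Big)\Pi^*\le(1-17\kappa^2)\Pi^*. \tag{7}$$
Under the report $z$, we also have $u(y,w)\le\|w\|\le r\le2\kappa\|y\|$.

If $\phi(y)\le\|y\|$, then $\Pi^*=\|y\|$. Both $u(y,w)$ and $\Pi_s(y)$ are then always at most $(1-\kappa^2)\Pi^*$, and the lemma follows from (7).

If $\phi(y)>\|y\|$, then $H^*\ge\|y\|/\phi(y)$ and $\phi(w)\ge\phi(y)-2\varepsilon\|y\|\ge\phi(y)/2$. Survival requires $h\le2r/\phi(w)\le8\kappa H^*$. Hence $A_t(y,z)\le16\kappa^2\Pi^*$, and the lemma again follows from (7). ∎

### 6.4 Proving Theorem 5

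*Proof.* Agent 1 has cost zero when truthful. Fix an agent $i\ne1$ with true location $y$, and let $X$ be the set of the other reports. We may assume $y\ne0$. Let $G_t(z)$ be her expected gain from $M_t$ when she reports $z$. We show that
$$G_t(z)\le G_t(y)\quad\text{for all }z\text{ and all }t\ge0. \tag{8}$$

If $t\ge2\|y\|$, both sides are zero by Lemma 3(3). The next level always satisfies $s\ge2t$ and $s>0$. So we can prove (8) for $t\ge2^{1-j}\|y\|$ by induction on $j$, and then for $t=0$, assuming each time that (8) holds at every possible next level. Let $t<2\|y\|$.

**Case 1: an agent before $i$ has a report of norm above $t/2$.** Then the leader, and the law of $(w,s)$, do not depend on $i$'s report. Condition on $(w,s)$. If another agent challenges, the outcome is $M_s$ whatever $i$ reports, and the induction hypothesis applies.

Otherwise, all other reports have norm below $Ks$ by Lemma 3(2). Agent $i$ obtains $G_s(z)$ from a challenging report $z$, and $u(y,w)$ from any other report.

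- If $y$ challenges, she obtains $G_s(y)$ by being truthful. By induction, this is at least $G_s(z)$ for every $z$. In particular, by Lemma 3(4), it is at least $G_s(0)=\bar\eta v_s(y)>u(y,w)$.
- If $y$ does not challenge, she obtains $u(y,w)$ by being truthful, and $\|y\|<Ks$. By induction and Lemma 3(4), $G_s(z)\le G_s(y)=\bar\eta v_s(y)\le u(y,w)$.

In both situations, truthful reporting is optimal.

**Case 2: no agent before $i$ has a report of norm above $t/2$.** We first check that $G_{t'}(y)=\Pi_{t'}(y)$ for every $t'\ge t$. If $\|y\|\le t'/2$, both sides are zero. Otherwise $i$ leads at level $t'$ and does not challenge. The next level is at least $2\|y\|$, so later rounds give her nothing.

Now let $i$ report $z$, and let $z'$ be the point selected in step 1. If $\|z\|>t/2$, then $z'=z$. Otherwise $z'$ is another agent's report or $0$. If $(t,z')=(0,0)$, her gain is zero. In all other cases her report does not challenge, by Lemma 3(2). By the induction hypothesis and Lemma 11,
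$$
\begin{aligned}
G_t(z)&=A_t(y,z')+\mathbb E\big[G_s(z)\mathbf 1\{w\text{ does not survive}\}\big]\\
&\le A_t(y,z')+\mathbb E\big[\Pi_s(y)\mathbf 1\{w\text{ does not survive}\}\big]\le\Pi_t(y)=G_t(y).
\end{aligned}
$$

This proves (8). The case $t=0$ is the theorem. ∎

## 7 Discussion

In every finite-dimensional normed space, the egalitarian price of truthfulness for two facilities is bounded independently of the population. The guarantee holds ex-post, but the construction depends on agents judging lotteries ex-ante: a remote agent votes for the decoy although most of its realizations give her nothing.

We do not know whether the dependence on the dimension is necessary. It enters our proof only through Lemma 2. A lower bound that grows with $d$ would be a two-facility counterpart of the high-dimensional impossibility in [BT26].

Three or more facilities also remain open. Our proof uses that agents who precede the leader are served by a facility that never moves. With more facilities, such an agent may rely on a facility that can itself be displaced, and she then cares who leads.

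Finally, we expect the best ratio in the plane to be far smaller than the constant proved here.

## A Missing analysis from Section 4

*Proof of Lemma 2.* Both items are trivial for $x=0$, so let $x\neq0$. Put $\gamma_e(s)=\|x\|-\|x-se\|$, so that $u(x,se)=\gamma_e(s)_+$. The function $\gamma_e$ is concave, and $\gamma_e(0)=0$.

**The Euclidean norm.** Let $m=\max_{e\in W}\langle x,e\rangle$, attained at $e^*$. Then $m\ge\|x\|/\sqrt d$. For $s\le3m/2$,
$$\gamma_{e^*}(s)=\frac{s(2m-s)}{\|x\|+\|x-se^*\|}\ge\frac{sm/2}{2\|x\|}\ge\frac s{4\sqrt d}.$$
Hence $v_s(x)\ge s/(8d^{3/2})>s/K$ in this range. This proves item 1, and shows that the hypothesis of item 2 forces $s>3m/2$.

Beyond $3m/2$, every $\gamma_e$ is decreasing. On $(3m/2,2m)$, the function $\gamma_{e^*}$ is positive and has derivative $(m-s)/\|x-se^*\|\le-1/(2\sqrt d)$. So $v_s(x)$ decreases at rate at least $1/(4d^{3/2})\ge1/K$ until $s=2m$, and it is zero from then on. This proves item 2.

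**General norms.** We use a theorem of Ewald, Larman and Rogers [ELR70]: for a convex body in $\mathbb R^d$ with $d\ge2$, the directions of the line segments in its boundary form a set of measure zero in the sphere of directions. For $d=1$ there are no such segments. We can therefore choose a finite set $W$ of unit vectors such that:

- every unit vector is within distance $1/2$ of $W$;
- no $e\in W$ is parallel to a segment contained in the unit sphere of the norm.

By compactness, there is $\beta\in(0,1]$ such that
$$e\in W,\quad 1\le s\le2,\quad \|a\|\le1,\quad \|a-se\|\le1\quad\Longrightarrow\quad\|a-se/2\|\le1-\beta. \tag{9}$$
Indeed, a midpoint of norm $1$ would put the whole segment on the unit sphere. Let $N=|W|$ and $K=4N/\beta$.

If $s\le\|x\|$, choose $e\in W$ within $1/2$ of $\hat x$. Then $\|x-se\|\le\|x\|-s/2$, so $v_s(x)\ge s/(2N)>s/K$. This proves item 1, and shows that the hypothesis of item 2 forces $s>\|x\|$.

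Assume that hypothesis and fix $e\in W$. If $\gamma_e(s)\le0$, concavity keeps $\gamma_e$ nonpositive beyond $s$. If $\gamma_e(s)>0$, then $s<2\|x\|$, and (9) gives $\gamma_e(s/2)\ge\beta\|x\|\ge\beta s/2$. On the other hand, $\gamma_e(s)\le Ns/K=\beta s/4$. By concavity, $\gamma_e$ has slope at most $-\beta/2$ beyond $s$.

In both cases $u(x,(s+\sigma)e)\le(u(x,se)-\beta\sigma/2)_+$. Averaging over $e$ gives $v_{s+\sigma}(x)\le(v_s(x)-\beta\sigma/(2N))_+$, which implies item 2. ∎

## B Missing analysis from Section 6

*Proof of Lemma 7.* We use throughout that $2r/(r+\phi(w))$ is nondecreasing in $r$.

**Item 1.** We may assume $H(w,r)<1$. Let $\bar r=\max\{r,r'\}$. Since $\|w-w'\|\le2\bar r$,
$$\bar r+\phi(w')\ge\bar r+\phi(w)-2\varepsilon\bar r\ge\tfrac12(r+\phi(w)).$$
Hence $H(w',r')\le2\bar r/(\bar r+\phi(w'))\le2(\bar r/r)H(w,r)$.

**Item 2.** Write $H=H(y,r)$ and $\delta=\delta(y,w)$, so that $u(y,w)=\|y\|-\delta$. The inequality is immediate if $\delta=\|y\|$ or $H=1$. Otherwise $\delta=\|y-w\|$ and $r+\phi(y)=2r/H$. Since $(r+\delta)(\|y\|-\delta)\le r\|y\|$,
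$$H(w,r')\,u(y,w)\le\frac{2(r+\delta)(\|y\|-\delta)}{r+\delta+\phi(y)-\varepsilon\delta}\le\frac{2r\|y\|}{2r/H+\delta/2}=\frac{H\|y\|}{1+H\delta/(4r)}.$$
Now apply $1/(1+\xi/4)\le1-\xi/5$ with $\xi=H\delta/r\in[0,1]$, and use $\|y\|\ge r/2$.

**Item 3.** Write $H=H(w,f)$ and $\delta=\delta(y,z)$. We have $u(y,w)=2\|y\|-f$ and $u(y,w')\le(2\|y\|-f')_+$. The inequality is immediate if $H=1$ or $f'\ge2\|y\|$, so assume neither holds.

In any norm, $\|\hat y-\hat z\|\le\min\{2,\,2\|y-z\|/\|y\|\}=2\delta/\|y\|$. Thus $\|w-w'\|\le4\delta+f'-f$, and
$$f'+\phi(w')\ge f+\phi(w)-4\varepsilon\delta=\frac{2f}H\Big(1-\frac{2\varepsilon\delta H}f\Big).$$
Since $f'\ge f>\|y\|$, we have $f'(2\|y\|-f')\le f(2\|y\|-f)$. Also $2\varepsilon\delta H/f\le1/2$. Therefore
$$H(w',f')\,u(y,w')\le\frac{H\,u(y,w)}{1-2\varepsilon\delta H/f}\le H\,u(y,w)\Big(1+\frac{4\varepsilon\delta H}f\Big).$$
The inequality follows because $u(y,w)\le f$. ∎
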